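# Simultaneous LASSO with concave penalties: Sharp prediction rates under Gaussian design

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study least squares regularized by a sum of penalties, one for each structure of the signal. Each penalty applies a nondecreasing concave function to entries, group norms or singular values. The class contains the usual norms as well as cardinality, rank, SCAD and MCP. For Gaussian noise, with a Gaussian design or direct observations, we give a formula for the best worst-case prediction error of global minimizers over this class. The formula is sharp up to a factor proportional to the number of structures, provided that the model contains a signal with spread-out energy and the formula's value exceeds an absolute constant.**

**For $n\times n$ matrices of rank $r$ supported on a $k\times k$ block, with $k$ large and $m\ge rk+k\log(en/k)$ measurements, we obtain the rate up to absolute constants. When $k\log(en/k)\le\sqrt{mrk}\le\min\{k^2,rn\}$, the best error per measurement is of order $\sqrt{rk/m}$. Sums of norms have error at least of order $\min\{1,k^2/m,rn/m\}$, while a penalty outside the class attains $(rk+k\log(en/k))/m$.**

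***Index Terms*— simultaneously structured, nonconvex regularization, low rank and sparse, slow rate, Gaussian width**

## I. Introduction

A signal with several low-dimensional structures is commonly estimated by adding one penalty per structure to a least squares fit. Oymak, Jalali, Fazel and Hassibi [1] showed that this can be wasteful when the penalties are norms. A flat rank one matrix on a $k\times k$ block has about $2k$ parameters, yet the $\ell_1$ and nuclear norms together denoise it with risk at least of order $\min\{k^2,n\}$. They asked how such bounds extend to noisy linear measurements, a problem they called the simultaneous LASSO.

Nonconvex penalties are a natural remedy [11]. Without noise they succeed: minimizing a sum of the rank and the numbers of nonzero rows and columns recovers the matrix from a nearly minimal number of measurements [2]. We determine how much of this gain survives noise, for the program

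$$\min_x\ \tfrac12\|y-Ax\|^2+f(x),\qquad f(x)=\sum_{i=1}^S\sum_j\varphi_i\big(\sigma_j(L_ix)\big).\tag{I.1}$$

Here the linear map $L_i$ describes structure $i$, the $\sigma_j$ are singular values, and each $\varphi_i$ is concave and nondecreasing. The noise is Gaussian, and $A$ is Gaussian or the identity.

- Section III treats abstract models. Let $W(t)$ be the Gaussian width of the model after all its complexity parameters are multiplied by $t$. We show that the best worst-case squared prediction error of (I.1) is $\sup_{t\ge1}\min\{W(t)^2,m\}/t$, up to a factor $O(S)$. The lower bound needs a spread signal (Definition 2.2) and needs this supremum to exceed an absolute constant.
- Section IV evaluates the formula for sparse and low rank matrices. There the lower bound survives any data-driven choice among exponentially many prespecified penalties. For direct observations we also close the logarithmic gap in [1, Corollary 4.3], for spread signals and large $k$.
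- Section V evaluates it for low rank tensors of order $d$, where a term $rm^{-1/d}$ appears in the error per measurement.

To summarize the matrix case, put

$$\ell=k\log(en/k),\qquad \Psi(x)=k^2\log(1+x/k^2).$$

For $k$ larger than an absolute constant and $m\ge rk+\ell$, the worst-case squared prediction errors are as follows, up to constants.

| Penalty on entries, rows, columns and singular values | Error |
|---|---|
| Any sum of the four norms | at least $\min\{m,\Psi(rn)\}$ |
| Best sum of concave penalties | $\ell+\Psi(\min\{\sqrt{mrk},\,rn\})$ |
| Sum of squared counts, which is not of the form (I.1) | at most $rk+\ell$ |

For $r=1$, $k=\sqrt n$ and $m=n$, the rows read $n$, $n^{3/4}$ and $\sqrt n\log n$. Concavity thus helps by a polynomial factor, but it stops at the geometric mean of the number of parameters and the number of measurements.

**Earlier work.** The lower bounds in [1]–[4] concern convex penalties. She [5] remarks, without a lower bound, that rank plus row count does not appear to give low error. Both [5] and [6] use constraints or product-type penalties instead. Zhang, Wainwright and Jordan [7] prove a slow prediction rate for separable penalties in sparse regression, using a specially constructed design and bad local minima. Our slow rate holds for global minimizers and an i.i.d. design. The minimax denoising rate $rk+\ell$ is due to Yang, Ma and Buja [8]. The atomic norms of [9], [10] couple the structures and are not of the additive form studied here.

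Several ingredients are borrowed. Describing structures by matrix-valued maps follows [12]. Lemma 3.4 is related to Bellec's noise barrier [13] and to the use of subadditivity in [14]. Theorem 3.2 is a model selection argument in the style of [15], and the thresholding step in Section IV is inspired by [16]. The main new step is Lemma 3.3, which compares the solutions for two signals observed in the same noise.

## II. Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_\star$ for the nuclear norm. For a matrix $M$, let $|M|=(M^TM)^{1/2}$, and let $[M]_\theta$ be $M$ with each singular value $\sigma$ replaced by $\min\{\sigma,\theta\}$. The map $M\mapsto[M]_\theta$ is the projection onto an operator norm ball, so it is nonexpansive. The Gaussian width is $w(K)=\mathbb E\sup_{u\in K}|\langle g,u\rangle|$, with $g$ standard normal. The letters $c,C$ denote positive absolute constants, and $\asymp$ hides such constants.

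### A. Structures and penalties

A *structure* is a linear map $L_i$ from $\mathbb R^N$ to a space of matrices with $\|L_ix\|\le\|x\|$, together with a level $s_i>0$. Sparsity corresponds to $L_ix=\operatorname{diag}(x)$. Group sparsity corresponds to the block diagonal matrix whose blocks are the groups, written as vectors. Low rank corresponds to the identity or to a tensor unfolding. Define the nested cones and their widths

$$\mathcal M_t=\{x:\operatorname{rank}(L_ix)\le ts_i\text{ for all }i\},\qquad W(t)=w(\{x\in\mathcal M_t:\|x\|\le1\}).$$

The model of interest is $\mathcal M_1$. Note that $\mathcal M_t+\mathcal M_{t'}\subset\mathcal M_{t+t'}$.

*Definition 2.1 (Additive concave penalty):* This is a function $f$ as in (I.1), where each $\varphi_i:[0,\infty)\to[0,\infty)$ is concave and nondecreasing with $\varphi_i(0)=0$. A jump at zero is allowed, and so is $\varphi_i\equiv0$. If every $\varphi_i$ is linear, we call $f$ a *sum of norms*.

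*Definition 2.2 (Spread signal):* A unit vector $x_0$ is *spread* if $\|[L_ix_0]_{1/\sqrt{s_i}}\|\ge1/3$ for every $i$.

If the $L_i$ are isometries, it suffices that $\|L_ix_0\|_{\rm op}^2\le9/s_i$.

### B. The estimation problem

We observe $y=\gamma Ax_0+z$, where $\|x_0\|=1$, $z$ is standard normal and $\gamma$ is the signal-to-noise ratio. For finite $m$, the matrix $A\in\mathbb R^{m\times N}$ has i.i.d. $\mathcal N(0,1/m)$ entries independent of $z$. By $m=\infty$ we mean the denoising problem $A=I$.

A *solution* $\hat x$ is any point whose objective in (I.1) is within $1$ of the infimum. Solutions always exist and include all global minimizers. The *prediction error* is $\|Ah\|^2$, where $h=\hat x-\gamma x_0$. Dividing by $m$ gives the error per measurement. As in [1], the worst case is taken over $\gamma$.

*Definition 2.3:* The *additive complexity* of the model is

$$\Lambda_m=\sup_{t\ge1}\frac{\min\{W(t)^2,m\}}{t}.$$

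**Known results.** Besides Gaussian concentration, we use three facts.

- **(F1)** [17] There is an absolute $C_0\ge1$ such that the following holds. If $T$ lies in the centered ball of radius $\rho$ and $s\ge0$, then with probability at least $1-2e^{-s^2}$,
$$\sup_{v\in T}\big|\|Av\|-\|v\|\big|\le C_0(w(T)+s\rho)/\sqrt m.$$
- **(F2)** [18] For matrices of equal size, $\||M|-|M'|\|\le\sqrt2\,\|M-M'\|$.
- **(F3)** [19] If $M$ has i.i.d. centered entries, then $\mathbb E\|M\|_{\rm op}$ is at most $C$ times the sum of the expected largest row norm and the expected largest column norm.

For finite $m$, set $g=\sqrt m\,A^Tz/\|z\|$ and $A'=(I-zz^T/\|z\|^2)A$. Then $g$ is standard normal and independent of $(z,A')$, and

$$\langle z,Au\rangle=\frac{\|z\|}{\sqrt m}\langle g,u\rangle,\qquad \|Au\|^2=\frac{\langle g,u\rangle^2}{m}+\|A'u\|^2.\tag{II.1}$$

For fixed $u$, each of the events $\|z\|<\sqrt m/2$, $\|z\|>2\sqrt m$, $\|Au\|>2\|u\|$ and $\|A'u\|>2\|u\|$ has probability at most $e^{-m/4}$. For $m=\infty$, set $g=z$.

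## III. Bounds on the Prediction Error

*Theorem 3.1 (General lower bound):* There is an absolute constant $\varepsilon>0$ with the following property. Let $x_0$ be spread, let $1\le\gamma\le\varepsilon\sqrt{\Lambda_m}$, and let $f$ be an additive concave penalty that does not depend on $(A,z)$. Then

$$\mathbb P\big(\text{some solution has }\|Ah\|\le\varepsilon\gamma\big)\le\tfrac12+4e^{-8\gamma^2}<0.51 .$$

If $f$ is a sum of norms, the same holds for $1\le\gamma\le\varepsilon\sqrt{\min\{m,\Lambda_\infty\}}$.

*Theorem 3.2 (General upper bound):* Let $p\in\{1,2\}$, and let $\beta\ge1$ satisfy $\min\{W(t)^2,m\}\le\beta t^p$ for all $t\ge1$. For a suitable absolute constant $C_1$, use the penalty

$$f(x)=3C_1\beta\sum_{i=1}^S\Big(\frac{\operatorname{rank}(L_ix)}{s_i}\Big)^p.\tag{III.1}$$

With probability at least $1-2e^{-2\beta}-3e^{-cm}$, for every signal in $\mathcal M_1$, every solution has $\|Ah\|^2\le CS\beta$. If $m\ge CW(13S)^2$, then also $\|h\|^2\le CS\beta$.

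**Interpretation.** For $p=1$, (III.1) is an additive concave penalty. Suppose $\mathcal M_1$ contains a spread signal and $\Lambda_m\ge\varepsilon^{-2}$. Taking $\beta=\Lambda_m$ and $\gamma=\varepsilon\sqrt{\Lambda_m}$ places the best worst-case error between $\varepsilon^4\Lambda_m$ and $CS\Lambda_m$. The lower bound does not deteriorate with $S$, and it allows $f$ to be tuned to $x_0$ and $\gamma$.

The reason for the formula is that a concave penalty charges at most about $t$ times as much for $t$ times the complexity. The amount of noise that can be fitted may grow faster than this. A penalty strong enough to prevent overfitting at every $t$ then overcharges the signal.

### A. Lower bound

Write $\varphi[M]=\sum_j\varphi(\sigma_j(M))$, and define

$$Q_\varphi(P,P')=\big(\varphi[P]+\varphi[P']-\varphi[P+P']\big)+\big(2\varphi[P]-\varphi[2P]\big)+\big(2\varphi[P']-\varphi[2P']\big).$$

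The first bracket measures cancellation between $P$ and $P'$. The other two measure how far $\varphi$ is from linear. The first assertion of the next lemma is Rotfel'd's classical inequality.

*Lemma 3.3 (Cancellation):* Let $\varphi$ be as in Definition 2.1. Then $\varphi[\cdot]$ is subadditive. Moreover, if $|B|=|B'|$, $\|P-B\|\le\delta$ and $\|P'-B'\|\le\delta$, then for every $\theta>0$,

$$Q_\varphi(P,P')\ge\frac{\varphi(\theta)}{8\theta^2}\Big(\big\|[B]_\theta-[B']_\theta\big\|-5\delta\Big)_+^2 .$$

*Proof:* Both claims are linear in $\varphi$ and involve finitely many of its values. Interpolate $\varphi$ linearly between these points and zero, and extend it by a constant. The result is a nonnegative combination of functions $\min\{\cdot,a\}$ with $a>0$. So we may assume $\varphi=\min\{\cdot,a\}$.

Let $P_0,P_0'$ be the parts of the singular value decompositions of $P,P'$ with $\sigma\le a$. Let $q$ be the total number of remaining singular values. Weyl's inequality gives $\sigma_{j+q}(P+P')\le\sigma_j(P_0+P_0')$, so

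$$\varphi[P+P']\le aq+\|P_0+P_0'\|_\star,\qquad \varphi[P]+\varphi[P']=aq+\|P_0\|_\star+\|P_0'\|_\star .$$

This proves subadditivity.

Choose $G$ with $\|G\|_{\rm op}\le1$ and $\langle G,P_0+P_0'\rangle=\|P_0+P_0'\|_\star$. For each singular triple $(\sigma,u,v)$ of $P$ or $P'$, put $\Delta=1-u^TGv$. Then $\frac12\|u-Gv\|^2\le\Delta\le2$.

The first bracket of $Q_\varphi$ is at least $\sum_{\sigma\le a}\sigma\Delta$. The other two together are at least $aq$, because $2\varphi(\sigma)-\varphi(2\sigma)$ is nonnegative and equals $a$ for $\sigma>a$. Also $\varphi(\sigma)\ge\varphi(\theta)\min\{\sigma,\theta\}^2/\theta^2$. Summing over the triples of both matrices,

$$Q_\varphi\ge\frac12\sum\varphi(\sigma)\Delta\ge\frac{\varphi(\theta)}{4\theta^2}\sum\min\{\sigma,\theta\}^2\|u-Gv\|^2=\frac{\varphi(\theta)}{4\theta^2}(D^2+D'^2).$$

Here $D=\big\|[P]_\theta-G\,|[P]_\theta|\big\|$, and $D'$ is defined likewise from $P'$.

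Since $|B|=|B'|$, we have $|[B]_\theta|=|[B']_\theta|$. Nonexpansiveness and (F2) now give

$$D+D'\ge\big\|[P]_\theta-[P']_\theta\big\|-\big\||[P]_\theta|-|[P']_\theta|\big\|\ge\big\|[B]_\theta-[B']_\theta\big\|-(2+2\sqrt2)\delta .$$

Finally, $D^2+D'^2\ge(D+D')^2/2$. ∎

Let $x$ be a solution with residual $R=y-Ax=z-Ah$. Comparing $x$ with $0$, $2x$ and $x+u$ gives

$$f(x)\le\langle R,Ax\rangle+\tfrac12\|Ax\|^2+1,\tag{III.2}$$

$$2f(x)-f(2x)\le\|Ax\|^2+2,\tag{III.3}$$

$$\langle R,Au\rangle\le f(u)+\tfrac12\|Au\|^2+1\quad\text{for all }u.\tag{III.4}$$

Here (III.3) is the sum of the first two comparisons, and (III.4) uses subadditivity.

Fix $\varepsilon\le1/25000$ with $(1+648C_0)\varepsilon\le1/30$. Both cases of Theorem 3.1 have $1\le\gamma\le\varepsilon\sqrt m$, which we assume for the rest of this subsection. In particular, $e^{-m/4}\le e^{-8\gamma^2}$. Let $E$ be the event that some solution has $\|Ah\|\le\varepsilon\gamma$.

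*Lemma 3.4 (Wide sets of low cost):* Let $K$ be a deterministic set that is closed under multiplication by scalars in $[-1,1]$. Suppose $\|u\|\le\rho$ and $f(u)\le b$ on $K$. If

$$\omega:=\min\{w(K),m/2\}>8b+32\rho^2+16\gamma^2,$$

then $\mathbb P(E)\le3e^{-8\gamma^2}$.

*Proof:* On $E$, inequality (III.4) gives, for all $u\in K$,

$$\langle z,Au\rangle=\langle R,Au\rangle+\langle Ah,Au\rangle\le b+\|Au\|^2+2\gamma^2 .$$

By concentration, $\sup_K\langle g,u\rangle>\omega/2$ except with probability $e^{-\omega^2/(8\rho^2)}\le e^{-8\gamma^2}$. In that case choose $u\in K$, as a function of $g$ alone, with $\langle g,u\rangle=\omega/2$.

By (II.1), outside two further events of probability at most $e^{-m/4}$ each,

$$\langle z,Au\rangle\ge\omega/4,\qquad\|Au\|^2\le\omega^2/(4m)+4\rho^2\le\omega/8+4\rho^2 .$$

These bounds also hold for $m=\infty$. Together with the first display they give $\omega/8\le b+4\rho^2+2\gamma^2$, contrary to the hypothesis. ∎

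*Proof of Theorem 3.1:* Let $E'(x_0)$ be the event that $\|Ax_0\|\le2$ and some solution for the signal $\gamma x_0$ has $\max\{\|h\|,\|Ah\|\}\le\gamma/30$. Put $\theta_i=\gamma/\sqrt{s_i}$. Call $f$ *light* if $\sum_i\varphi_i(\theta_i)/\theta_i^2\le900$, and *heavy* otherwise.

*Step 1: $\mathbb P(E)\le\mathbb P(E'(x_0))+4e^{-8\gamma^2}$.* This is immediate for $m=\infty$. For finite $m$, let

$$K=\{u:\ f(u)\le13\varepsilon\gamma\sqrt m,\ \|u\|\le4\gamma\}.$$

The threshold in Lemma 3.4 is then at most $632\varepsilon\gamma\sqrt m<m/2$. So either $\mathbb P(E)\le3e^{-8\gamma^2}$ and we are done, or $w(K)\le632\varepsilon\gamma\sqrt m$.

In the second case apply (F1) to $T=K-\gamma x_0$, with $\rho=5\gamma$ and $s=3\gamma$. Outside an event of probability $4e^{-8\gamma^2}$ we have $\|z\|\le2\sqrt m$, $\|Ax_0\|\le2$, $\langle g,x_0\rangle\le4\gamma$, and

$$\sup_{v\in T}\big|\|Av\|-\|v\|\big|\le648C_0\varepsilon\gamma.\tag{III.5}$$

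Suppose these hold, and let $\hat x$ be a solution with $\|Ah\|\le\varepsilon\gamma$. Comparison with $0$ gives

$$f(\hat x)\le\gamma\langle z,Ax_0\rangle+\tfrac12\gamma^2\|Ax_0\|^2+\langle z,Ah\rangle+1\le11\gamma^2+2\varepsilon\gamma\sqrt m\le13\varepsilon\gamma\sqrt m .$$

If $\|\hat x\|>4\gamma$, set $\alpha=4\gamma/\|\hat x\|$ and $v=\alpha\hat x-\gamma x_0\in T$. Then $\|v\|\ge3\gamma$, while $\|Av\|\le\alpha\|Ah\|+(1-\alpha)\gamma\|Ax_0\|\le2\gamma$. This contradicts (III.5). Hence $\hat x\in K$, and (III.5) gives $\|h\|\le\gamma/30$.

*Step 2: if $f$ is light, then $\mathbb P(E)\le3e^{-8\gamma^2}$.* Let $K=\{u\in\mathcal M_t:\|u\|\le\rho\}$, so that $w(K)=\rho W(t)$. Concavity and monotonicity give $\varphi_i(\sigma)\le\varphi_i(\theta_i)(1+\sigma/\theta_i)$. Therefore, on $K$,

$$f(u)\le\sum_i\varphi_i(\theta_i)\Big(ts_i+\frac{\sqrt{ts_i}\,\rho}{\theta_i}\Big)\le900\big(t\gamma^2+\gamma\sqrt t\,\rho\big).\tag{III.6}$$

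Choose $t$ with $\min\{W(t)^2,m\}\ge t\Lambda_m/2\ge t\gamma^2/(2\varepsilon^2)$, and take $\rho=\gamma\sqrt t$. The threshold in Lemma 3.4 is at most $15000\,t\gamma^2$. This is less than $t\gamma^2/(\sqrt2\varepsilon)\le\omega$, so the lemma applies.

For a sum of norms, the term $t\gamma^2$ is absent from (III.6). Choose $t$ with $W(t)^2\ge t\Lambda_\infty/2$, and take $\rho=\min\{\gamma\sqrt t,\ m/(2W(t))\}$. Then

$$\omega=\rho W(t)\ge\min\{\gamma^2/(\sqrt2\varepsilon),\,m/2\}>32\gamma^2,$$

$$8b+32\rho^2\le7232\,\gamma\sqrt t\,\rho\le7232\sqrt2\,\varepsilon\,\omega\le\omega/2 .$$

Again the lemma applies.

*Step 3: a heavy $f$ cannot succeed on two opposed signals.* Call unit vectors $x_0,x_0'$ *opposed* if, for every $i$,

$$|L_ix_0|=|L_ix_0'|\quad\text{and}\quad\big\|[L_ix_0]_{1/\sqrt{s_i}}-[L_ix_0']_{1/\sqrt{s_i}}\big\|\ge2/3 .$$

We claim that $E'(x_0)$ and $E'(x_0')$ are then disjoint. Otherwise, for one pair $(A,z)$, let $x,x'$ be the two accurate solutions and $R,R'$ their residuals. Set $Q=\sum_iQ_{\varphi_i}(L_ix,L_ix')$.

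Apply (III.2) and (III.3) to both solutions, and (III.4) with $u=x+x'$. This gives

$$Q\le\langle R'-R,Ax'\rangle+\tfrac32\|Ax\|^2+\tfrac32\|Ax'\|^2+\tfrac12\|A(x+x')\|^2+7 .$$

The noise cancels in $R'-R$, whose norm is at most $\gamma/15$. Also $\|Ax\|,\|Ax'\|\le61\gamma/30$. Hence $Q\le28\gamma^2$.

On the other hand, Lemma 3.3 with $B=\gamma L_ix_0$, $B'=\gamma L_ix_0'$, $\theta=\theta_i$ and $\delta=\gamma/30$ gives

$$Q\ge\frac{\gamma^2}{32}\sum_i\frac{\varphi_i(\theta_i)}{\theta_i^2}>28\gamma^2 .$$

This contradiction proves the claim.

If $x_0$ is spread, then $x_0$ and $-x_0$ are opposed. The symmetry $z\mapsto-z$ shows that $E'(x_0)$ and $E'(-x_0)$ have equal probability. For heavy $f$ this probability is therefore at most $1/2$. Steps 1 and 2 complete the proof. ∎

### B. Upper bound

*Proof of Theorem 3.2:* Let $c_1=1/(4C_0)$. With the stated probability, the following all hold:

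1. $\langle g,u\rangle\le(W(j)+2\sqrt{j\beta})\|u\|$ for all integers $j\ge1$ and all $u\in\mathcal M_j$.
2. $\|z\|\le2\sqrt m$.
3. $\|Au\|\ge\|u\|/2$ on every $\mathcal M_j$ with $W(j)\le c_1\sqrt m$.

The first follows from concentration and $\sum_je^{-2j\beta}\le2e^{-2\beta}$. The third is (F1) for the unit vectors of the largest such cone, which exists because there are finitely many distinct cones.

Let $u\in\mathcal M_j$. If $W(j)\le c_1\sqrt m$, then (II.1) gives $\langle z,Au\rangle\le12\sqrt{\beta j^p}\,\|Au\|$. This also holds for $m=\infty$. Otherwise, $\langle z,Au\rangle\le2\sqrt m\|Au\|\le(2/c_1)\sqrt{\beta j^p}\,\|Au\|$. With $C_1=\max\{144,4/c_1^2\}$, both cases give

$$\langle z,Au\rangle\le\tfrac14\|Au\|^2+C_1\beta j^p .$$

Put $\kappa=\max_i\operatorname{rank}(L_i\hat x)/s_i$. Then $h\in\mathcal M_j$ for $j=\lceil\kappa\rceil+1$, and $j^p\le2\kappa^p+8$. Comparing $\hat x$ with the true signal gives

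$$\tfrac12\|Ah\|^2+3C_1\beta\kappa^p\le\langle z,Ah\rangle+3C_1\beta S+1 .$$

Hence $\frac14\|Ah\|^2+C_1\beta\kappa^p\le12C_1S\beta$. This bounds the prediction error and shows that $h\in\mathcal M_{13S}$. If $W(13S)\le c_1\sqrt m$, property 3 gives $\|h\|\le2\|Ah\|$. ∎

## IV. Simultaneously Sparse and Low Rank Matrices

Let $1\le r\le k\le n$. On $n\times n$ matrices take four structures: entries, rows, columns and singular values, with levels $k^2,k,k,r$. All four maps are isometries. The cone $\mathcal M_1$ consists of the matrices of rank at most $r$ supported on some $k\times k$ submatrix. As in [1], we call them S&L matrices.

### A. The additive complexity

*Theorem 4.1:* For $rk+\ell\le m\le\infty$,

$$\Lambda_m\asymp\ell+\Psi\big(\min\{\sqrt{mrk},\,rn\}\big).$$

In particular, $\Lambda_\infty\asymp\Psi(rn)$, and $\Lambda_m\asymp\sqrt{mrk}$ whenever $\ell\le\sqrt{mrk}\le\min\{k^2,rn\}$.

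*Proof:* Put $t_0=\sqrt{m/(rk)}\ge1$.

*Lower bound.* Unit vectors with at most $q$ nonzero coordinates out of $N'\ge q$ have squared width at least $cq\log(1+N'/q)$. To see this, form $q$ disjoint groups of size $\lfloor N'/q\rfloor$ and keep the coordinate of largest modulus in each. Applied to $k$ entries of one row, this gives $W(1)^2\ge c\ell$, so $\Lambda_m\ge c\ell$.

Now take $t=\lfloor\min\{t_0,n/k\}\rfloor$. Every matrix supported on a fixed $tr\times tk$ block with at most $\min\{tk^2,t^2rk\}$ nonzero entries lies in $\mathcal M_t$. Hence $W(t)^2\ge ct\Psi(trk)$. Since $t\Psi(trk)\le t^2rk\le m$, we get $\Lambda_m\ge c\Psi(trk)$. Finally, $trk\ge\frac12\min\{\sqrt{mrk},rn\}$, and $\Psi$ is increasing and concave.

*Upper bound.* Let $k\le\nu\le n$, and let $Z$ be a $\nu\times\nu$ standard Gaussian matrix. Let $Z^\lambda$ be its entrywise soft thresholding at the level given by $\lambda^2=2\max\{0,\log(r\nu/k^2)\}$.

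The entries of $Z^\lambda$ are centered with variance at most $2e^{-\lambda^2/2}$. Its row and column norms are 1-Lipschitz in $Z$. So (F3) and concentration give

$$\mathbb E\|Z^\lambda\|_{\rm op}\le C\Big(\sqrt{\min\{\nu,k^2/r\}}+\sqrt{\log(1+\nu)}\Big).$$

The function $x\log(1+\nu/x)$ increases in $x$, and $k^2/r\ge1$. Thus $r\log(1+\nu)\le\Psi(r\nu)$, and

$$\lambda k+\sqrt r\,\mathbb E\|Z^\lambda\|_{\rm op}+\sqrt{r\log(1+\nu)}\le C\sqrt{\Psi(r\nu)}.\tag{IV.1}$$

Given $t\ge1$, take $\nu=\min\{\lfloor tk\rfloor,n\}$. A unit $U\in\mathcal M_t$ supported on a given $\nu\times\nu$ block satisfies

$$\langle Z,U\rangle\le\lambda\|U\|_1+\|Z^\lambda\|_{\rm op}\|U\|_\star\le\sqrt t\,\big(\lambda k+\sqrt r\,\|Z^\lambda\|_{\rm op}\big).$$

The supremum of $\langle Z,U\rangle$ over such $U$ is 1-Lipschitz in $Z$. Maximizing over the $\binom n\nu^2$ blocks therefore adds at most $2\sqrt{\nu\log(en/\nu)}\le2\sqrt{t\ell}$ to its mean. We conclude that

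$$W(t)^2\le Ct\big(\ell+\Psi(r\min\{tk,n\})\big).\tag{IV.2}$$

This gives $\Lambda_m\le C(\ell+\Psi(rn))$. For finite $m$, put $\xi=\sqrt{mrk}/k^2$ and consider two cases.

- If $t\le t_0(1+\xi)$, then $\Psi(trk)\le k^2\log(1+\xi+\xi^2)\le2\Psi(\sqrt{mrk})$.
- If $t>t_0(1+\xi)$, then $m/t\le k^2\xi/(1+\xi)\le\Psi(\sqrt{mrk})$.

So also $\Lambda_m\le C(\ell+\Psi(\sqrt{mrk}))$. The two special cases follow from $\Psi(rn)\ge k\log(1+n/k)\ge c\ell$ and from $\Psi(x)\asymp x$ for $x\le k^2$. ∎

### B. Combining the bounds

Let $H$ be the orthogonal $r\times r$ Hartley matrix, $H_{ab}=r^{-1/2}\big(\cos\frac{2\pi ab}{r}+\sin\frac{2\pi ab}{r}\big)$. Let $q=\lfloor k/r\rfloor$, and let $J_q$ be the $q\times q$ matrix of ones. Define

$$X_\circ=\frac{H\otimes J_q}{q\sqrt r},$$

padded with zeros. This is a unit S&L matrix with $k'=rq\ge k/2$ nonzero rows. Its squared entries are at most $8/k^2$. Its nonzero rows and columns have squared norm $1/k'$, and its nonzero squared singular values equal $1/r$. Hence $\|L_iX_\circ\|_{\rm op}^2\le8/s_i$ for all four structures, and $X_\circ$ is spread.

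*Theorem 4.2 (S&L rates):* Let $k\ge C$ and $rk+\ell\le m\le\infty$.

(a) There is a $\gamma$ with $\gamma^2\asymp\Lambda_m$ such that the following holds for each fixed additive concave penalty. With probability at least $1-5e^{-ck}$, every solution for the signal $\gamma X_\circ$ has $\|Ah\|^2\ge c\Lambda_m$.

(b) For sums of norms, (a) holds with $\min\{m,\Psi(rn)\}$ in place of $\Lambda_m$.

(c) For suitable $\beta$, with probability at least $1-5e^{-ck}$, the penalty (III.1) has prediction error at most $C\Lambda_m$ if $p=1$, and at most $C(rk+\ell)$ if $p=2$, on all S&L matrices. If $m\ge C(rk+\ell)$, the same bounds hold for $\|h\|^2$.

*Proof:* For (a) and (b), apply Steps 1–3 of the proof of Theorem 3.1 with the levels $s_i/8$. This lowers $\Lambda_m$ and $\Lambda_\infty$ by a factor of at most $8$. We may therefore take $\gamma^2=\varepsilon^2\Lambda_m/8$ in (a) and $\gamma^2=\varepsilon^2\min\{m,\Lambda_\infty\}/8$ in (b). In both cases $\gamma^2\ge ck\ge1$. By Steps 1 and 2, it suffices to show that $\mathbb P(E'(X_\circ))\le e^{-k/7}$ for heavy $f$.

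Let $D$ range over the $2^{k'}$ diagonal matrices that change the signs of nonzero rows of $X_\circ$. Each $L_i(DX)$ is an orthogonal matrix times $L_iX$. So $f(DX)=f(X)$ and $|L_i(DX_\circ)|=|L_iX_\circ|$. By the invariance of $A$, or of $z$ when $m=\infty$, all the events $E'(DX_\circ)$ have the same probability.

At the new levels no singular value of $L_i(DX_\circ)$ is clipped. Hence $DX_\circ$ and $D'X_\circ$ are opposed whenever $D$ and $D'$ differ in at least $k'/9$ places. By Step 3, for each $(A,z)$, the patterns $D$ for which $E'(DX_\circ)$ occurs lie in a Hamming ball of radius $k'/9$. By Hoeffding's inequality, they form a fraction at most $\exp(-2(7/18)^2k')\le e^{-k/7}$ of all patterns. Averaging over $(A,z)$ proves the claim.

Part (c) is Theorem 3.2 with $S=4$, since (IV.2) gives $W(t)^2\le Ct^2(rk+\ell)$. ∎

*Remark (Tuning):* By a union bound, (a) holds simultaneously for any prespecified list of $e^{ck/2}$ penalties, with probability at least $1-5e^{-ck/2}$. No rule for choosing from the list avoids the lower bound, even one that sees both the data and the true signal.

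### C. Direct observations

For $m=\infty$, the convex program of [1] already attains the optimal order within the class.

*Proposition 4.3:* Let $A=I$. There are $\lambda,\tau\ge0$, depending only on $n,k,r$, such that the exact minimizer with $f=\lambda\|\cdot\|_1+\tau\|\cdot\|_\star$ has $\mathbb E\|h\|^2\le C\Psi(rn)$ at every S&L matrix $X$.

*Proof:* Take $\lambda$ as in (IV.1) with $\nu=n$, and set $\tau=\mathbb E\|Z^\lambda\|_{\rm op}+\sqrt{2\log n}$. Split the noise into $Z_1=Z-Z^\lambda$, $Z_2=[Z^\lambda]_\tau$ and $Z_3=Z^\lambda-Z_2$. Concentration gives $\mathbb E\|Z_3\|^2\le n\,\mathbb E(\|Z^\lambda\|_{\rm op}-\tau)_+^2\le2$.

Optimality gives $\|h\|^2\le\langle Z,h\rangle+f(X)-f(X+h)$. The entries of $Z_1$ are at most $\lambda$ in modulus, and $X$ has at most $k^2$ nonzero entries. Hence

$$\langle Z_1,h\rangle+\lambda\|X\|_1-\lambda\|X+h\|_1\le2\lambda k\|h\|.$$

Let $h_\perp$ be $h$ projected away from the column and row spaces of $X$. Then $h-h_\perp$ has rank at most $2r$, and $\|X+h_\perp\|_\star=\|X\|_\star+\|h_\perp\|_\star$. Hence

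$$\langle Z_2,h\rangle+\tau\|X\|_\star-\tau\|X+h\|_\star\le2\tau\|h-h_\perp\|_\star\le3\tau\sqrt r\,\|h\|.$$

So $\|h\|\le2\lambda k+3\tau\sqrt r+\|Z_3\|$, and (IV.1) finishes the proof. ∎

Together with Theorems 3.1 and 4.1, this determines the optimally tuned MSE risk of [1, Definition 2.2] for the $\ell_1$ plus nuclear norm. For $k\ge C$, it is of order $k^2\log(1+rn/k^2)$ at every spread S&L matrix.

## V. Low Rank Tensors

Consider $n\times\cdots\times n$ tensors of order $d\ge3$. Take the $d$ mode unfoldings as structures, each with integer level $r\le n$. The tensor $r^{-1/2}\sum_{j\le r}e_j^{\otimes d}$ is spread and lies in $\mathcal M_1$.

*Theorem 5.1:* For $m\ge r^d+rn$, and up to constants depending only on $d$,

$$\Lambda_m\asymp rn+r\min\{m,n^d\}^{1-1/d}.$$

*Proof:* The tensors $\sum_{j\le r}v_j\otimes e_j\otimes\cdots\otimes e_j$ form a subspace of $\mathcal M_1$ of dimension $rn$. For $q=\lfloor\min\{m,n^d\}^{1/d}\rfloor\ge r$, the tensors supported on a fixed $q\times\cdots\times q$ block form a subspace of $\mathcal M_{q/r}$ of dimension $q^d\le m$. These two subspaces give the lower bound.

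Conversely, given $t\ge1$, let $q=\min\{\lfloor tr\rfloor,n\}$. The unit tensors whose mode ranks are all at most $q$ have $\delta$-nets of size at most $(3(d+1)/\delta)^{q^d+dnq}$ [20]. Dudley's inequality gives $W(t)^2\le C_d(q^d+nq)$. Now use $t\ge q/r$ and $\min\{q^d,m\}/q\le\min\{n^d,m\}^{1-1/d}$. ∎

For fixed $d$, large $n$ and $r^d+rn\le m\le n^d$, the best error per measurement among additive concave penalties is therefore of order

$$\frac{rn}{m}+\frac{r}{m^{1/d}} .$$

The second term dominates once $m\ge n^{d/(d-1)}$.

## VI. Conclusions and Discussion

For models that contain a spread signal, the worst-case performance of additive concave penalties is governed by how fast the width grows when all structures are relaxed together. If $W(t)^2$ grows at most linearly, adding penalties loses at most a factor $O(S)$ against $W(1)^2$. For sparse and low rank matrices it grows quadratically over a wide range, which produces the rate $\sqrt{rk/m}$. Squaring the counts matches that growth and removes the loss.

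### A. Scope

The lower bounds concern near-global minimizers at an unfavorable signal-to-noise ratio. They do not exclude better local minima. They also do not exclude better behavior for very strong signals, such as that of the thresholding algorithm in [1, Section V]. The constants are not optimized, and we do not claim that least squares with the penalty (III.1) can be solved efficiently.

### B. Estimation error

For finite $m$, the upper bounds cover both $\|Ah\|$ and $\|h\|$ under the stated sample size conditions, but the lower bounds are for $\|Ah\|$. They transfer to $\|h\|$ when $m\ge cN$, since $\|A\|_{\rm op}$ is then bounded with high probability. For $m\ll N$, a solution could fit much of the noise with a perturbation of small norm. Whether such overfitting can beat the square-root rate in estimation error remains open.
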